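\documentclass[11pt]{article}
\usepackage[a4paper,margin=1in]{geometry}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[hidelinks]{hyperref}

\newcommand{\R}{\mathbb{R}}
\newcommand{\de}{\delta}
\newcommand{\ep}{\varepsilon}
\newcommand{\Id}{\mathrm{Id}}
\newcommand{\cK}{\mathcal{K}}
\newcommand{\cL}{\mathcal{L}}
\newcommand{\cC}{\mathcal{C}}
\DeclareMathOperator{\ran}{ran}
\DeclareMathOperator{\dist}{dist}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{statement}[theorem]{Claim}
\newtheorem{cor}[theorem]{Corollary}
\theoremstyle{remark}
\newtheorem{rem}[theorem]{Remark}

\title{On orbital stabilization of periodic motions of analytic control systems
with a non-stabilizable transverse linearization}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
A recent theorem states that a circular motion of the torque-driven Dubins car is orbitally stable under every $C^1$ feedback that stabilizes the stabilizable part of its transverse linearization.
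We extend it to a necessary and sufficient criterion for periodic motions of real-analytic control systems.
Every such feedback makes nearby motions converge to nearby periodic orbits, at a uniform exponential rate, if and only if one fixed feedback does so and a Lie-bracket condition holds on its periodic orbits.
When no uncontrollable mode is stable, this means that each uncontrollable mode comes from an input-independent first integral.
When the criterion fails, the convergence property fails for an open dense set of gains.
For nonholonomic systems without potential or dissipative forces, on motions that never stop and whose only uncontrollable mode is the speed, the same criterion is necessary and sufficient for orbital stability alone.
The Dubins theorem is extended to general closed paths, with convergence to a periodic orbit at every nearby speed. It is shown to fail on circles for a car with steering inertia.
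\end{abstract}

\section{Introduction and Problem Settings}\label{Sec:Intro}

A periodic motion of a controlled mechanical system is usually stabilized through the linearization of its transverse dynamics \cite{BH,SFG}.
For a nonholonomic vehicle this linearization need not be stabilizable.
Angelchev-Shiryaev, Aleshin, Shiriaev, Shamanaev and Freidovich met this obstacle on a circular motion of the Dubins car, and showed that it suffices to stabilize a three-dimensional part of the linearization \cite[Theorem~3.1]{Source}.
Under this condition, which they call (PL), the circle is orbitally stable, and nearby motions with the nominal speed converge to it exponentially.
They left other motions and other systems open.

We study when (PL) is sufficient for a real-analytic system with any number of non-stabilizable modes. All results are local near the orbit.
\begin{itemize}
\item The main result (Theorem~\ref{Thm:main}) characterizes the analytic systems for which (PL) implies \emph{exponential semistability}: orbital stability together with uniform exponential convergence of each nearby motion to a periodic orbit. For all other analytic systems the implication fails for an open dense set of gains.
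\item Theorem~\ref{Thm:plain} treats orbital stability alone. It gives exact criteria under a constant-rank assumption and under a symmetry assumption. It also settles generic gains when the only non-stabilizable multiplier is a simple multiplier $1$.
\item Corollary~\ref{Cor:Dubins} contains the theorem of \cite{Source} and strengthens it. Corollary~\ref{Cor:car} shows that, for a car with steering inertia on the same circle, a generic feedback satisfying (PL) makes the motion unstable.
\end{itemize}

Several ingredients are classical.
Convergence to an attracting family of equilibria or periodic orbits goes back to Lyapunov, Malkin, and Hale and Stokes \cite{HS}; it is used for nonholonomic control in \cite{ZBM}.
The term semistability is taken from \cite{BB}.
Stability is read from a Lyapunov--Schmidt function in \cite{OH}.
The closest control results are those on uncontrollable critical modes \cite{Aeyels,FA,HKK1,HKK2}, which choose a feedback to shape the low-order terms of the center dynamics.
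We use their idea that the gains on the critical modes move the center manifold.
Those works look for one successful feedback. Our contribution is to decide when \emph{every} feedback satisfying (PL) succeeds, with no nondegeneracy assumption at any finite order.

The rest of this section fixes the setting.
Section~\ref{Sec:Drift} introduces the objects used in the criteria, Section~\ref{Sec:Main} states the criteria, and Section~\ref{Sec:Cars} applies them to two vehicles.
Section~\ref{Sec:End} lists the limits of the results. The proofs are in the Appendix.

\subsection{Dynamics in a neighborhood of a periodic motion}

Consider a smooth control system
\begin{equation}\label{sys}
 \dot X=F(X,u),\qquad u\in\R^{n_u},
\end{equation}
on a manifold of dimension $n+1$, and a $T$-periodic forced motion $(X^*(t),u^*(t))$ with orbit $\Gamma$.
We assume throughout that a tube around $\Gamma$ has smooth coordinates $(\tau,z)\in(\R/T\mathbb{Z})\times\R^n$ in which $X^*(t)=(t,0)$, and that $u^*$ is smooth.
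Such coordinates exist when $\Gamma$ is an embedded regular curve in an orientable manifold.
The system is called \emph{analytic} if $F$, $u^*$ and the coordinates are real-analytic.

For small $z$ and $u-u^*(\tau)$, the rate $\dot\tau$ is close to one, so the phase $\tau$ can replace time. A prime denotes $d/d\tau$. The transverse linearization is
\begin{equation}\label{TL}
 \de z'=A(\tau)\de z+B(\tau)\de u .
\end{equation}
Let $M$ be its monodromy matrix for $\de u=0$, and let $E_s$ be the spectral subspace of $M$ for the open unit disc.
Let $E_c$ be the controllable subspace, that is, the set of states reachable from $\de z(0)=0$ in a whole number of periods. Put
\[
 E\triangleq E_c+E_s,\qquad d\triangleq\dim E,\qquad k\triangleq n-d .
\]
We assume $k\ge1$, so that \eqref{TL} is not stabilizable.
After a constant linear change of variables, $z=(\xi,\eta)\in\R^d\times\R^k$ and $E=\{\eta=0\}$.

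\subsection{Feedback laws and problem formulation}

A \emph{law} is a $C^1$ function $u=U(\tau,z)$ with $U(\tau,0)=u^*(\tau)$. Its \emph{gain} is $K(\tau)=\partial_zU(\tau,0)$. We compare two properties of a law.
\begin{description}
\item[(PL)] System \eqref{TL} with $\de u=K(\tau)\de z$ has a $d$-dimensional space of exponentially decaying solutions.
\item[(ES)] There are $C,\lambda,\de>0$ such that, for each closed-loop solution with $|z(0)|<\de$, some $T$-periodic closed-loop solution $\bar z(\tau)$ satisfies
\[
 |z(\tau)-\bar z(\tau)|\le Ce^{-\lambda\tau}|z(0)|,\qquad \tau\ge0 .
\]
\end{description}
For the Dubins car $d=3$, and (PL) is the condition of \cite{Source}.
Property (ES) is exponential semistability. It gives $|\bar z(0)|\le(C+1)|z(0)|$, and therefore implies orbital stability with a linear bound,
\[
 \sup_{t\ge0}\,\dist\{X(t),\Gamma\}\le C'\dist\{X(0),\Gamma\}.
\]
We address three questions.
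\begin{description}
\item[A:] For which systems does (PL) imply (ES)?
\item[B:] When does (PL) imply orbital stability?
\item[C:] If the implication fails, can a successful law still be found?
\end{description}

\section{Variational dynamics and the drift of transverse coordinates}\label{Sec:Drift}

We start with the linear problem.

\begin{lemma}\label{Lem:linear}
For each continuous $T$-periodic gain $K$, the closed-loop monodromy matrix of \eqref{TL} has the form
\begin{equation}\label{MK}
 M_K=\begin{bmatrix}S_K&G_K\\0&R\end{bmatrix},
\end{equation}
where $R$ is independent of $K$ and has no eigenvalue in the open unit disc.
The set $\cK$ of gains for which $S_K$ has spectral radius less than one is open in the uniform norm and contains an analytic gain.
\end{lemma}

Thus (PL) means $K\in\cK$. Fix an analytic $K_0\in\cK$ and substitute $u=u^*(\tau)+K_0(\tau)z+w$. System \eqref{sys} becomes
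\begin{equation}\label{f}
 z'=f(\tau,z,w),\qquad f(\tau,0,0)=0 .
\end{equation}
Let $P(z,w)=(P_\xi,P_\eta)$ be the value at $\tau=T$ of the solution with initial state $z$ and input $w\in L^\infty(0,T)$.
Since $\Id-S_{K_0}$ is invertible, the equation $P_\xi(\xi,\eta,w)=\xi$ has a unique small solution $\xi=h(\eta,w)$. Define the \emph{drift map}
\begin{equation}\label{Delta}
 \Delta(\eta,w)\triangleq P_\eta\bigl(h(\eta,w),\eta,w\bigr)-\eta .
\end{equation}
It measures the change of $\eta$ over a turn that closes in $\xi$. Its linear part is $(R-\Id)\eta$.

The same construction applies to a single law $U$ satisfying (PL).
Let $Q$ be its return map to the section $\tau=0$. Solve $Q_\xi(\xi,\eta)=\xi$ for $\xi=h_U(\eta)$, and put
\[
 \beta_U(\eta)\triangleq Q_\eta\bigl(h_U(\eta),\eta\bigr)-\eta .
\]
Identities such as $\Delta\equiv0$ and $\beta_U\equiv0$ are always meant near the origin.

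If $R=\Id$ and $K\in\cK$, the closed-loop linearization has a unique $T$-periodic $n\times k$ matrix solution $Z_K$ whose $\eta$-block at $\tau=0$ is $\Id$. We write $W_K\triangleq(K-K_0)Z_K$.

\begin{lemma}\label{Lem:reduction}
Let $U$ satisfy {\rm(PL)} and have gain $K$.
\begin{enumerate}
\item The law $U$ has property {\rm(ES)} if and only if $\beta_U\equiv0$.
\item There are inputs $w_\eta=O(|\eta|)$ such that $\beta_U(\eta)=\Delta(\eta,w_\eta)$. If $R=\Id$, then $w_\eta=W_K\eta+o(|\eta|)$ uniformly in $\tau$.
\end{enumerate}
\end{lemma}

For the rest of this section the system is analytic, and hence so is $\Delta$.
If $\Delta\not\equiv0$, let $\Delta_p$ be its first nonzero homogeneous term, of degree $p$.
If also $R=\Id$, then $p\ge2$, and Lemma~\ref{Lem:reduction} gives
\begin{equation}\label{Psi}
 \beta_U(\eta)=\Psi_K(\eta)+o(|\eta|^p),\qquad
 \Psi_K(\eta)\triangleq\Delta_p(\eta,W_K\eta).
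\end{equation}
The polynomial $\Psi_K$ depends only on the gain. Expansion \eqref{Psi} holds for $C^1$ laws, however large $p$ is.

\begin{lemma}\label{Lem:gains}
Let the system be analytic, with $R=\Id$ and $\Delta\not\equiv0$.
\begin{enumerate}
\item Every continuous $T$-periodic $n_u\times k$ matrix function equals $W_K$ for some $K\in\cK$.
\item There are $\eta_1\ne0$ and a continuous $T$-periodic $w_1$ with $\Delta_p(\eta_1,w_1)\ne0$.
\item The gains with $\Psi_K\not\equiv0$ form an open dense subset of $\cK$.
\end{enumerate}
\end{lemma}

To describe the condition $\Delta\equiv0$ geometrically, expand the vector field of \eqref{f} in powers of the input:
\[
 \partial_\tau+f(\tau,z,w)\,\partial_z=\sum_\alpha w^\alpha Y_\alpha .
\]
Let $\cL$ be the linear span of the fields
\[
 [Y_{\alpha_1},[\dots,[Y_{\alpha_j},Y_\alpha]\dots]],\qquad j\ge0,\quad\alpha\ne0 .
\]
This is the strong accessibility ideal of \cite{SJ}.
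Its elements have no $\partial_\tau$ component, so their values at a point form a subspace $\cL(\tau,z)\subset\R^n$.

\begin{lemma}\label{Lem:holonomy}
For an analytic system, $E_c\subset\cL(0,0)$. Suppose further that
\begin{equation}\label{rank}
 \cL(0,0)=E\qquad\text{and}\qquad\dim\cL(0,z)=d\quad\text{for all small }z .
\end{equation}
Then there are analytic coordinates $(\xi,I_0)$ on the section, centered at $z=0$, and a local diffeomorphism $H$ of $(\R^k,0)$ such that $\ker dI_0(z)=\cL(0,z)$ and
\begin{equation}\label{H}
 I_0\bigl(P(z,w)\bigr)=H\bigl(I_0(z)\bigr)\qquad\text{for all small }z,\ w .
\end{equation}
\end{lemma}

The map $H$ is the holonomy along $\Gamma$ of the foliation defined by $Y_0$ and $\cL$.

\section{Main Result}\label{Sec:Main}

The following theorem answers question A.

\begin{theorem}\label{Thm:main}
For an analytic system, the following conditions are equivalent.
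\begin{enumerate}
\item[\rm(a)] Every law satisfying {\rm(PL)} has property {\rm(ES)}.
\item[\rm(b)] The gains of the laws satisfying both {\rm(PL)} and {\rm(ES)} are dense in some nonempty open subset of $\cK$.
\item[\rm(c)] $\Delta\equiv0$.
\item[\rm(d)] $\Delta(\eta,0)\equiv0$, and at every small fixed point $\bar z$ of $P(\cdot,0)$,
\begin{equation}\label{bracket}
 \cL(0,\bar z)\subset\ran\bigl(\partial_zP(\bar z,0)-\Id\bigr).
\end{equation}
\end{enumerate}
These conditions follow from
\begin{enumerate}
\item[\rm(e)] There is a $C^1$ map $I$ from a neighborhood of $\Gamma$ to $\R^k$, of rank $k$ on $\Gamma$, with $dI(X)F(X,u)=0$ for all $X$ and $u$.
\end{enumerate}
They are equivalent to {\rm(e)} if $E\subset\cL(0,0)$, and in particular if $E=E_c$.

Condition {\rm(e)} implies {\rm(a)} for smooth systems as well. Under {\rm(e)} and for a given law satisfying {\rm(PL)}, the limit orbit of a nearby motion depends only on $I(X(0))$. It equals $\Gamma$ if and only if $I(X(0))=I(X^*(0))$.
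\end{theorem}

\begin{rem}
Condition (d) involves only the law $w=0$. Its first part says that this law has property (ES). Its second part says that the brackets are tangent to the stable directions of the resulting periodic orbits.
\end{rem}

\begin{rem}
The extra hypothesis for the equivalence with (e) cannot be dropped. For $\xi'=-\xi$, $\eta'=\xi w^2$ we have $h=0$ and $\Delta\equiv0$. Any input-independent integral satisfies $\partial_\eta I=0$, which excludes (e) by the first step of Appendix~\ref{App:main}.
\end{rem}

We turn to questions B and C. The last part of the next theorem uses the following assumption.
\begin{description}
\item[(SY)] There is a smooth family of maps $(X,u)\mapsto(\sigma_c(X),\rho_c(X,u))$, defined for small $c\in\R^k$ and equal to the identity at $c=0$. The maps preserve the phase $\tau$ and take forced motions to forced motions, up to a change of time. The columns of $\partial_c\sigma_c(X^*(0))|_{c=0}$ span a complement of $E$ in $\R^n$.
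\end{description}

\begin{theorem}\label{Thm:plain}
Let the system be analytic.
\begin{enumerate}
\item Assume \eqref{rank}. If $0$ is a Lyapunov stable fixed point of $H$, then every law satisfying {\rm(PL)} makes $\Gamma$ orbitally stable. Otherwise no law does.
\item Assume $k=1$, $R=1$ and $\Delta\not\equiv0$. Then $\Psi_K(\eta)=c_K\eta^p$, with $c_K\ne0$ on an open dense subset of $\cK$. A law with such a gain makes $\Gamma$ asymptotically orbitally stable if $p$ is odd and $c_K<0$, and orbitally unstable in all other cases.
\item Assume {\rm(SY)}. Then every law satisfying {\rm(PL)} makes $\Gamma$ orbitally stable if and only if conditions {\rm(a)--(d)} hold. If they fail, $\Gamma$ is orbitally unstable under all laws with gains in some nonempty open subset of $\cK$. In either case, some smooth law satisfies {\rm(PL)} and {\rm(ES)} and has the curves $\sigma_c(\Gamma)$ as its limit orbits.
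\end{enumerate}
\end{theorem}

Mechanical systems without potential or dissipative forces have a symmetry of this kind, since each motion can be replayed at another speed. Consider
\begin{equation}\label{mech}
 \mathsf M(q)\ddot q+\mathsf C(q,\dot q)\dot q=\mathsf B(q)u+\mathsf A(q)^{T}\lambda,
 \qquad \mathsf A(q)\dot q=0,
\end{equation}
on its constraint manifold. Here $q$ consists of linear and angular coordinates, $\mathsf M$ is positive definite, $\mathsf C$ is linear in $\dot q$, and $\mathsf A$ has full row rank.

\begin{cor}\label{Cor:mech}
Let \eqref{mech} be analytic, let $\dot q^*(t)\ne0$ for all $t$, and let the phase be given by local orthogonal projection of $q$ onto the nominal path.
Suppose that $E_c$ has codimension one and does not contain the speed variation $(\de q,\de\dot q)=(0,\dot q^*(0))$.
Then {\rm(PL)} implies orbital stability for all laws if and only if there is an input-independent first integral near $\Gamma$ whose differential does not vanish on $\Gamma$.
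With or without such an integral, some smooth law has property {\rm(ES)} and drives every nearby motion to the nominal path.
\end{cor}

\section{Results for Two Car Models}\label{Sec:Cars}

\subsection{The Dubins car}

The model of \cite{Source} has the six-dimensional state $(\theta,x,y,\dot\theta,\dot x,\dot y)$, with $\theta\in\mathbb S^1$, and reads
\begin{equation}\label{Dubins}
 \ddot x=-v\dot\theta\sin\theta,\qquad \ddot y=v\dot\theta\cos\theta,\qquad J\ddot\theta=u,
 \qquad v\triangleq\dot x\cos\theta+\dot y\sin\theta .
\end{equation}
A motion is \emph{feasible} if its lateral velocity $v_\bot\triangleq\dot y\cos\theta-\dot x\sin\theta$ is zero.

\begin{cor}\label{Cor:Dubins}
Let $\Gamma$ be the orbit of a feasible motion with speed $v^*>0$ along a smooth closed path, and let $\Gamma$ be embedded in the state space. Then $d=3$, and the following statements hold.
\begin{enumerate}
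\item Every law satisfying {\rm(PL)} has property {\rm(ES)} on the set of feasible motions. The limit orbit depends only on the initial speed, and equals $\Gamma$ exactly when this speed is $v^*$.
\item If the path has turning number zero, every law satisfying {\rm(PL)} has property {\rm(ES)} in the full six-dimensional space.
\item If the turning number is not zero, there is a tube around $\Gamma$ in which no input can keep a solution with $v_\bot\ne0$ for all $t\ge0$.
\end{enumerate}
\end{cor}

For a circle, part 1 contains \cite[Theorem~3.1]{Source}. It adds a linear stability bound and exponential convergence to a periodic orbit at every nearby speed.
The proof in \cite{Source} uses feasibility of the perturbed motion, and part 3 shows that this restriction is necessary.

\subsection{A car with steering inertia}

Now let the torque act on a front wheel with steering angle $\phi$, $|\phi|<\pi/2$. Both wheels are knife edges, the wheelbase is $l$, and $(x,y)$ is the rear contact point. The kinetic energy is
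\[
 \tfrac12m(\dot x^2+\dot y^2)+\tfrac12(J-J_f)\dot\theta^2+\tfrac12J_f(\dot\theta+\dot\phi)^2,
 \qquad 0<J_f<J .
\]
With $\kappa(\phi)=l^{-1}\tan\phi$, the constraints and d'Alembert's principle give
\begin{equation}\label{car}
\begin{gathered}
 \dot x=v\cos\theta,\qquad\dot y=v\sin\theta,\qquad\dot\theta=\kappa v,\\
 m\dot v+\kappa\,(J\ddot\theta+J_f\ddot\phi)=0,\qquad J_f(\ddot\theta+\ddot\phi)=u .
\end{gathered}
\end{equation}
This is a limiting case of the Roller Racer, which is known to gain speed under oscillating steering \cite{KT,BBM}.
The circle of radius $r_c$ is the motion with $\kappa(\phi^*)=1/r_c$, $v=v^*>0$ and $u^*=0$.

\begin{cor}\label{Cor:car}
For the circular motion of \eqref{car}, $k=1$, $R=1$ and $p=2$.
A law satisfying {\rm(PL)} makes the circle orbitally unstable whenever the steering angle is not constant along $Z_K$. Such gains form an open dense subset of $\cK$.
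Some smooth law nevertheless satisfies {\rm(PL)} and {\rm(ES)}.
\end{cor}

An explicit destabilizing law is given in \eqref{badlaw} below.

\section{Concluding Remarks}\label{Sec:End}

Condition (PL) works for the Dubins car because the missing mode of the linearization comes from an exactly conserved quantity.
For analytic systems without stable uncontrollable modes, Theorem~\ref{Thm:main} shows that this is the only way in which (PL) can guarantee exponential semistability.
For the mechanical systems of Corollary~\ref{Cor:mech}, it is also the only way in which (PL) can guarantee orbital stability.
In the absence of an integral, those systems can still be stabilized by a law that preserves the family of rescaled motions.

The general necessity statements use analyticity.
We do not give a criterion for orbital stability alone outside the cases covered by Theorems~\ref{Thm:main} and~\ref{Thm:plain}.

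\appendix

\section{Proof of Lemma~\ref{Lem:linear}}\label{App:linear}
\begin{proof}
Let $\Phi(\tau)$ be the fundamental matrix of $\de z'=A\de z$ with $\Phi(0)=\Id$.
The space $E_c$ is the smallest $M$-invariant subspace containing the columns of all matrices $\Phi(\tau)^{-1}B(\tau)$.
Hence $E$ is $M$-invariant. Since $E\supset E_s$, the map $R$ induced by $M$ on $\R^n/E$ has no eigenvalue in the open unit disc.
By variation of constants, $M_K-M$ takes values in $E_c$. This gives \eqref{MK}.

The subspaces $E(\tau)=\Phi(\tau)E$ are $T$-periodic and contain the columns of $B(\tau)$, so \eqref{TL} restricts to them.
Each state of the restriction can be steered in finite time onto an exponentially decaying free solution. The restriction is therefore stabilizable.
For a stabilizable periodic system, the regulator minimizing $\int(|\de z|^2+|\de u|^2)\,d\tau$ over the infinite horizon has a continuous gain and is exponentially stabilizing; see, for example, \cite{BC}.
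This gain is $T$-periodic by uniqueness. Extending it by zero on $E(\tau)^\perp$ gives an element of $\cK$.
Finally, $S_K$ depends continuously on $K$. Thus $\cK$ is open and contains a trigonometric polynomial.
\end{proof}

\section{Proof of Lemma~\ref{Lem:reduction}}
\begin{proof}
The map $Q$ is $C^1$, with $DQ(0)=M_K$. Solutions depend Lipschitz continuously on initial data over one period. Hence (ES) is equivalent to the following property: for some $C$ and $\mu_0<1$, each small $z$ has a fixed point $\bar z$ of $Q$ with
\begin{equation}\label{ESd}
 |Q^j(z)-\bar z|\le C\mu_0^{\,j}|z|,\qquad j\ge0 .
\end{equation}

Choose a norm on $\R^d$ and a number $\mu$ with $\|S_K\|<\mu<1$, and put $e=\xi-h_U(\eta)$. By \eqref{MK},
\[
 Q(\xi,\eta)=\bigl(h_U(\eta)+S_Ke,\ \eta+\beta_U(\eta)\bigr)+o(1)|e|,
\]
where $o(1)\to0$ as $z\to0$. Since $h_U$ is Lipschitz, the image $(e^+,\eta^+)$ of a small point satisfies
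\begin{equation}\label{step}
 \eta^+=\eta+\beta_U(\eta)+o(1)|e|,\qquad |e^+|\le\mu|e|+C_1|\beta_U(\eta)| .
\end{equation}

\emph{Statement 1.}
If $\beta_U\equiv0$, then $|e_j|\le\mu^j|e_0|$ and $|\eta_{j+1}-\eta_j|\le|e_j|$ as long as the iterates are small. Summation shows that they remain small and satisfy \eqref{ESd}.

Conversely, assume \eqref{ESd}. Choose numbers with $\max\{\mu,\mu_0\}<\nu_1<\nu<1$.
The spectral radius of $R^{-1}$ is at most one, so $\R^k$ has a norm with $|Rb|\ge\nu|b|$. Use the sum norm on $\R^d\times\R^k$, and choose $L,\ep>0$ with
\[
 \mu L+\|G_K\|+1\le\nu_1L,\qquad \ep(L+1)\le\nu-\nu_1 .
\]
For small $\eta$, the iterates $z_j$ of $z_0=(h_U(\eta),\eta)$ remain in a ball on which $\|DQ-M_K\|\le\ep$.
Write $z_{j+1}-z_j=(a_j,b_j)$, so that $(a_0,b_0)=(0,\beta_U(\eta))$.
If $|a_j|\le L|b_j|$, the mean value inequality gives
\[
 |b_{j+1}|\ge\bigl(\nu-\ep(L+1)\bigr)|b_j|\ge\nu_1|b_j|,\qquad
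 |a_{j+1}|\le\bigl(\mu L+\|G_K\|+1\bigr)|b_j|\le L|b_{j+1}| .
\]
By induction, $|b_j|\ge\nu_1^{\,j}|\beta_U(\eta)|$. But \eqref{ESd} gives $b_j=O(\mu_0^{\,j})$, so $\beta_U(\eta)=0$.

\emph{Statement 2.}
Let $z(\tau)$, $0\le\tau\le T$, be the closed-loop solution starting at $(h_U(\eta),\eta)$. It solves \eqref{f} with the input
\[
 w_\eta=U(\tau,z)-u^*-K_0z=(K-K_0)z+o(|\eta|).
\]
It also closes in $\xi$. By uniqueness, $h_U(\eta)=h(\eta,w_\eta)$, and so $\beta_U(\eta)=\Delta(\eta,w_\eta)$.
If $R=\Id$, then $Dh_U(0)=(\Id-S_K)^{-1}G_K$ is the $\xi$-block of $Z_K(0)$.
Hence $z(\tau)=Z_K(\tau)\eta+o(|\eta|)$ uniformly in $\tau$, which proves the last assertion.
\end{proof}

\section{Proof of Lemma~\ref{Lem:gains}}\label{App:gains}

We first record an estimate valid for every analytic system.
The function $f$ extends holomorphically in $(z,w)$ to a complex ball independent of $\tau$.
By Picard iteration and the implicit function theorem, $P$, $h$ and $\Delta$ are bounded and holomorphic on small complex balls.
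Gronwall's inequality shows that $P$ is Lipschitz in $w$ for the $L^1$ norm on these balls.
The map $\xi\mapsto\xi-P_\xi(\xi,\eta,w)$ has a uniformly Lipschitz local inverse. Therefore
\begin{equation}\label{L1}
 |h(\eta,w)-h(\eta,\tilde w)|+|\Delta(\eta,w)-\Delta(\eta,\tilde w)|\le C\|w-\tilde w\|_{L^1}.
\end{equation}

\begin{proof}
\emph{Statement 1.}
Put $\Pi(\tau)=[\,0,\ \Id\,]\Phi(\tau)^{-1}$. This matrix is $T$-periodic because $R=\Id$, and $\Pi B=0$ by Appendix~\ref{App:linear}.
Thus $\Pi\,\de z$ is constant along every forced solution of \eqref{TL}.
In particular, $\Pi\,\de z=0$ along solutions starting in $E$. For every continuous $T$-periodic $\Theta$, it follows that
\begin{equation}\label{sameS}
 S_{K+\Theta\Pi}=S_K .
\end{equation}

Let $W$ be given. Since $\Id-S_{K_0}$ is invertible, the equation $Z'=(A+BK_0)Z+BW$ has a unique $T$-periodic solution with $\Pi Z=\Id$.
For any $K\in\cK$ and $s\in\R$, set
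\[
 \Theta=W-(K-K_0)Z,\qquad K^{s}=K+s\,\Theta\Pi,\qquad Z^{s}=(1-s)Z_K+sZ .
\]
Then $K^s\in\cK$ by \eqref{sameS}, and $(K^s-K_0)Z^s=(1-s)W_K+sW$.
Hence $Z^s$ solves the closed-loop linearization with gain $K^s$. It therefore equals $Z_{K^s}$, and
\begin{equation}\label{line}
 W_{K^s}=(1-s)W_K+sW .
\end{equation}
Take $s=1$.

\emph{Statement 2.}
By \eqref{L1} and Cauchy's formula
\[
 \Delta_p(\eta,w)=\frac1{2\pi i}\oint\Delta(\zeta\eta,\zeta w)\,\zeta^{-p-1}\,d\zeta ,
\]
the map $\Delta_p$ is $L^1$-continuous in $w$ on bounded subsets of $L^\infty$.
Start from any point where $\Delta_p\ne0$. Perturb $\eta$ to make it nonzero, and approximate $w$ in $L^1$ by uniformly bounded continuous periodic functions.

\emph{Statement 3.}
The set is open because $\Psi_K$ depends continuously on $K$.
For density, choose $W$ with $W\eta_1=w_1$. By \eqref{line}, $\Psi_{K^s}(\eta_1)$ is a polynomial in $s$ that is nonzero at $s=1$. It is therefore nonzero for arbitrarily small $s$.
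\end{proof}

\section{Proof of Lemma~\ref{Lem:holonomy}}\label{App:leaves}

We use Nagano's theorem \cite{Nagano}: given a Lie algebra of analytic vector fields on an analytic manifold, the manifold is partitioned into connected, injectively immersed analytic submanifolds whose tangent spaces consist of the values of these fields. The submanifolds are called leaves.

Apply this to the algebra $\R Y_0+\cL$ on the tube.
On each leaf $\dim\cL(\tau,z)$ is constant, being one less than the dimension of the leaf.
A leaf meets the section $\tau=0$ in an immersed manifold $\Sigma$ with tangent spaces $\cL(0,z)$.

The fields $\sum w^\alpha Y_\alpha$ are tangent to the leaves, so \eqref{f} restricts to a control system on each leaf.
By local existence in the leaves and uniqueness in the tube, a solution never changes its leaf.
Thus $P$ restricts to a smooth map with values in $\Sigma$, and
\begin{equation}\label{transport}
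 \partial_zP\;\cL(0,z)=\cL\bigl(0,P(z,w)\bigr),\qquad
 \ran\partial_wP\subset\cL\bigl(0,P(z,w)\bigr).
\end{equation}
The first identity holds in the same way for the transition map between any two phases.

\begin{proof}
At $z=0$, $w=0$, formula \eqref{transport} shows that $\cL(0,0)$ contains all states reachable by the linearization in a whole number of periods. This reachable set is unchanged by the feedback $K_0$, so $E_c\subset\cL(0,0)$.

Under \eqref{rank}, the Frobenius theorem gives an analytic submersion $I_0$ with $I_0(0)=0$ and $\ker dI_0=\cL(0,\cdot)$.
Since $\ker dI_0(0)=E$, the pair $(\xi,I_0)$ is a coordinate system.
In these coordinates, \eqref{transport} says that the derivatives of $I_0\circ P$ in $\xi$ and $w$ vanish. This gives \eqref{H}.
The map $H$ is locally invertible because $P(\cdot,0)$ is.
\end{proof}

\section{Proof of Theorem~\ref{Thm:main}}\label{App:main}
\begin{proof}
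\textbf{Step 1: (e) implies (a).} This step does not use analyticity.
Put $I_0=I(0,\cdot)$. It has rank $k$ at $0$, since $I$ is constant on $\Gamma$.
For a law satisfying (PL), differentiation of $I_0\circ Q=I_0$ gives $\partial_\xi I_0(0)(S_K-\Id)=0$.
Hence $\partial_\xi I_0(0)=0$, the matrix $\partial_\eta I_0(0)$ is invertible, and $(\xi,I_0)$ is a coordinate system.

The point $(h_U(\eta),\eta)$ and its image under $Q$ have the same coordinates $(\xi,I_0)$.
Thus $\beta_U\equiv0$, and Lemma~\ref{Lem:reduction} gives (ES).
The map $\eta\mapsto I_0(h_U(\eta),\eta)$ is a local diffeomorphism, so each nearby level of $I_0$ contains exactly one small fixed point. This proves the assertions about the limit orbit.

\medskip\noindent
\textbf{Step 2: (a), (b) and (c) are equivalent.}
Lemma~\ref{Lem:reduction} shows that (c) implies (a).
Condition (a) implies (b), because smooth gains are dense in $\cK$ and each is the gain of the law $u^*+Kz$.

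Assume (b). Some law has $\beta_U\equiv0$, and $D\beta_U(0)=R-\Id$, so $R=\Id$.
If $\Delta\not\equiv0$, then \eqref{Psi} and Lemma~\ref{Lem:reduction} show that every law satisfying (PL) and (ES) has $\Psi_K\equiv0$.
By Lemma~\ref{Lem:gains} these gains are nowhere dense, contrary to (b).

\medskip\noindent
\textbf{Step 3: (c) implies (d).}
Fix a small $r>0$, and let $|\eta|<r$ and $\|w\|_\infty<r$.
By (c), the point $\bar z=(h(\eta,w),\eta)$ satisfies $P(\bar z,w)=\bar z$.
Put $N=\partial_zP(\bar z,w)-\Id$, with blocks $N_{ij}$. Differentiation gives
\begin{equation}\label{N}
 N\,\partial_\eta\bar z=0,\qquad N\,\partial_w\bar z+\partial_wP=0 .
\end{equation}
The block $N_{11}$ is invertible, so the first identity shows that $N$ has rank exactly $d$.
Its range is the kernel of $\Lambda_0=[-N_{21}N_{11}^{-1},\ \Id\,]$.

Let $z(\tau)$ be the solution starting at $\bar z$ with input $w$, and let $\Lambda$ solve
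\[
 \Lambda'=-\Lambda\,\partial_zf\bigl(\tau,z(\tau),w(\tau)\bigr),\qquad\Lambda(T)=\Lambda_0 .
\]
Then $\Lambda(0)=\Lambda_0(N+\Id)=\Lambda_0$.
The second identity in \eqref{N} gives $\Lambda_0\,\partial_wP=0$, that is,
\begin{equation}\label{abn}
 \Lambda(\tau)\,\partial_wf\bigl(\tau,z(\tau),w(\tau)\bigr)=0\quad\text{for almost every }\tau .
\end{equation}

We use the following observation. Suppose that $g$ is continuous and that, for all $(\eta,w)$ as above, $\Lambda(\tau)g(\tau,z(\tau),w(\tau))=0$ almost everywhere. Then, for all such $(\eta,w)$,
\begin{equation}\label{needle}
 \Lambda(\tau)\,g\bigl(\tau,z(\tau),a\bigr)=0\qquad\text{for all }\tau\in[0,T],\ |a|<r .
\end{equation}
To see this, replace $w$ by the constant $a$ on an interval of length $\ep$ containing $\tau$.
For the modified input, the identity holds at $\tau$ by continuity.
As $\ep\to0$, the modified $z(\cdot)$ and $\Lambda(\cdot)$ converge uniformly to the original ones, by \eqref{L1} and Gronwall's inequality. This proves \eqref{needle}.

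Let $\mathcal N$ be the space of analytic fields $Y$ without a $\partial_\tau$ component such that $\Lambda(\tau)Y(\tau,z(\tau))\equiv0$ for all $(\eta,w)$.
Apply \eqref{needle} to \eqref{abn} and expand in $a$. This gives $Y_\alpha\in\mathcal N$ for $\alpha\ne0$.
If $Y\in\mathcal N$, then almost everywhere
\[
 0=(\Lambda Y)'=\Lambda\bigl(\partial_\tau Y+\partial_zY\,f-\partial_zf\,Y\bigr)
  =\Lambda\sum_\alpha w(\tau)^\alpha[Y_\alpha,Y].
\]
By \eqref{needle}, $[Y_\alpha,Y]\in\mathcal N$ for every $\alpha$. Therefore $\cL\subset\mathcal N$.
Taking $w=0$ and $\tau=0$ gives $\cL(0,\bar z)\subset\ker\Lambda_0=\ran N$, which is \eqref{bracket}.

\medskip\noindent
\textbf{Step 4: (d) implies (c).}
For small $c\in\R^k$, the point $\bar z_c=(h(c,0),c)$ is fixed by $P(\cdot,0)$.
As in Step 3, $N_c=\partial_zP(\bar z_c,0)-\Id$ has rank $d$.
At $c=0$ its range is $E$, on which it acts as the invertible matrix $S_{K_0}-\Id$.
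By continuity, $N_c$ is injective on its range for all small $c$.
By \eqref{bracket} and \eqref{transport}, it is then an automorphism of $\cL(0,\bar z_c)$.

Fix $w\in L^\infty(0,T)$ and a small $c$.
Apply the implicit function theorem on the manifold $\Sigma$ through $\bar z_c$ described in Appendix~\ref{App:leaves}.
For small $s$, it gives a fixed point of $P(\cdot,sw)$ that tends to $\bar z_c$ as $s\to0$.
Its $\eta$-component satisfies
\[
 \Delta\bigl(\eta_c(s),sw\bigr)=0,\qquad \eta_c(s)\to c .
\]
The admissible range of $s$ may depend on $c$.

Suppose that the analytic map $(\eta,s)\mapsto\Delta(\eta,sw)$ is not identically zero.
Write it as $s^jg(\eta,s)$ with $g(\cdot,0)\not\equiv0$.
Then $g(\eta_c(s),s)=0$ for small $s\ne0$, and so $g(c,0)=0$ for every small $c$. This is a contradiction.
Since $w$ was arbitrary, $\Delta\equiv0$.

\medskip\noindent
\textbf{Step 5: (d) implies (e) when $E\subset\cL(0,0)$.}
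By \eqref{bracket}, $\dim\cL(0,\bar z_c)\le d$. In particular $\cL(0,0)=E$.
Choose $V_1,\dots,V_d\in\cL$ whose values at $(0,0)$ form a basis of $E$. The map
\[
 (s_1,\dots,s_d,c)\mapsto\exp(s_1V_1)\cdots\exp(s_dV_d)\,\bar z_c
\]
is a local diffeomorphism onto a neighborhood of $0$ in the section.
Each point of this neighborhood lies on the same leaf as some $\bar z_c$, so $\dim\cL\le d$ there.
The $V_i$ remain independent near $0$, and hence \eqref{rank} holds.

Let $I_0$ and $H$ be as in Lemma~\ref{Lem:holonomy}.
The values $I_0(\bar z_c)$ fill a neighborhood of $0$ and are fixed by $H$. Thus $H$ is the identity.
Extend $I_0$ to a function $I(\tau,z)$ that is constant along the flow of $Y_0$.
By \eqref{H}, this function is $T$-periodic in $\tau$. It is therefore well defined on a tube, where it is analytic and has rank $k$.

The flow of $Y_0$ preserves $\cL$, so $\ker\partial_zI=\cL(\tau,z)$. Hence $Y_\alpha I=0$ for all $\alpha$.
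It follows that $dI(X)F(X,u)=0$ for $u$ near $u^*(\tau)$, and for all $u$ by analyticity.
Finally, $E=E_c$ implies $E\subset\cL(0,0)$ by Lemma~\ref{Lem:holonomy}.
\end{proof}

\section{Proof of Theorem~\ref{Thm:plain} and Corollary~\ref{Cor:mech}}

Orbital stability of $\Gamma$ is equivalent to Lyapunov stability of the fixed point $0$ of $Q$, and likewise for asymptotic stability. We need an instability test of Chetaev type.

\begin{statement}\label{Claim:cone}
Let $R=\Id$, $\Delta\not\equiv0$ and $K\in\cK$. Suppose that $\cC\ne\{0\}$ is a closed convex cone in $\R^k$ containing no line, and that $\Psi_K$ maps $\cC\setminus\{0\}$ into the interior of $\cC$.
Then $\Gamma$ is orbitally unstable under every law whose gain is sufficiently close to $K$.
\end{statement}

\begin{proof}
By homogeneity and compactness, the hypothesis is open in $K$. It suffices to treat a law with gain $K$.
Choose a linear form $\ell$ that is positive on $\cC\setminus\{0\}$.
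By \eqref{Psi}, $|\beta_U(\eta)|\le C_2|\eta|^p$. Choose $C_3$ with $\mu C_3+C_1C_2<C_3$, and put
\[
 \Omega=\{\eta\in\cC\setminus\{0\},\ |e|\le C_3|\eta|^p\}.
\]
On $\Omega$, formula \eqref{step} gives $\eta^+-\eta=\Psi_K(\eta)+o(|\eta|^p)$.
Since $p\ge2$, we have $|\eta^+|/|\eta|\to1$ as $\eta\to0$.
Hence there are $r,\gamma>0$ such that each point of $\Omega$ with $|\eta|\le r$ satisfies
\[
 \eta^+-\eta\in\cC,\qquad \ell(\eta^+)\ge\ell(\eta)+\gamma\,\ell(\eta)^p,\qquad
 |e^+|\le(\mu C_3+C_1C_2)|\eta|^p\le C_3|\eta^+|^p .
\]
An orbit starting in $\Omega$ thus stays in $\Omega$ while $|\eta|\le r$, and $\ell(\eta)$ grows by at least $\gamma\,\ell(\eta_0)^p$ at each step.
The orbit must reach $|\eta|>r$. Since $\Omega$ contains points arbitrarily close to $0$, the fixed point is unstable.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{Thm:plain}]
\emph{Statement 1.}
Near $\Gamma$ every law produces a small input $w$, so \eqref{H} gives $I_0\circ Q=H\circ I_0$.
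Stability of $Q$ therefore implies stability of $H$.
Conversely, under (PL) we have $|\xi^+|\le\mu|\xi|+C|I_0|$ near $0$.
If $H$ is stable, then $I_0$ remains small along the iterates, and this inequality keeps $\xi$ small as well.

\emph{Statement 2.}
The gains with $c_K\ne0$ form an open dense set by Lemma~\ref{Lem:gains}.
If $c_K>0$, apply Claim~\ref{Claim:cone} with $\cC=[0,\infty)$.
If $c_K<0$ and $p$ is even, apply it with $\cC=(-\infty,0]$.

Let $c_K<0$ and let $p$ be odd. With $C_2$ as above, put $V=|\eta|+\gamma|e|$, where $\gamma>0$ and $\gamma C_1C_2\le|c_K|/4$.
By \eqref{Psi} and \eqref{step},
\[
 V^+-V\le-\tfrac14|c_K|\,|\eta|^p-\bigl(\gamma(1-\mu)-o(1)\bigr)|e| .
\]
The right-hand side is negative for small $z\ne0$, which proves asymptotic stability.

\emph{Statement 3.}
The images of the nominal motion under (SY) are $T$-periodic solutions $(z_c(\tau),w_c(\tau))$ of \eqref{f}.
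Their derivatives in $c$ at $0$ form a periodic matrix solution $(Z^\circ,W^\circ)$ of its linearization.
The $\eta$-block of $Z^\circ(0)$ is invertible, and we make it $\Id$ by a linear change of $c$. Periodicity then gives $R=\Id$.

If (a)--(d) hold, every law satisfying (PL) has property (ES) and gives orbital stability.
Suppose instead that $\Delta\not\equiv0$. We show that
\begin{equation}\label{shift}
 \Delta_p(\eta+c,\ w+W^\circ c)=\Delta_p(\eta,w)\qquad\text{for all }\eta,\ w,\ c .
\end{equation}
Take the solution on $[0,T]$ with input $\ep w$ and initial point $(h(\ep\eta,\ep w),\ep\eta)$. The difference of its endpoints is
\begin{equation}\label{gap}
 \bigl(0,\ \ep^p\Delta_p(\eta,w)\bigr)+O(\ep^{p+1}).
\end{equation}
Apply the symmetry with parameter $\ep c$.
It acts on both endpoints by the same map, whose derivative is $\Id+O(\ep)$. The endpoints of the new solution therefore also differ by \eqref{gap}.
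Its initial point $(\tilde\xi,\tilde\eta)$ and its input $\tilde w$ satisfy
\[
 \tilde\eta=\ep(\eta+c)+O(\ep^2),\qquad\tilde w=\ep(w+W^\circ c)+O(\ep^2).
\]
The new solution closes in $\xi$ up to $O(\ep^{p+1})$, so $\tilde\xi=h(\tilde\eta,\tilde w)+O(\ep^{p+1})$.
It follows that $\Delta(\tilde\eta,\tilde w)=\ep^p\Delta_p(\eta,w)+O(\ep^{p+1})$. Dividing by $\ep^p$ and letting $\ep\to0$ proves \eqref{shift}.

Take $(\eta_1,w_1)$ from Lemma~\ref{Lem:gains}, and put $w_2=w_1-W^\circ\eta_1$.
By \eqref{shift}, $b\triangleq\Delta_p(0,w_2)\ne0$. Choose a linear form $\ell$ with $\ell(b)=1$.
Lemma~\ref{Lem:gains} provides $K\in\cK$ with $W_K\eta=W^\circ\eta+\ell(\eta)w_2$. Using \eqref{shift} again,
\[
 \Psi_K(\eta)=\Delta_p\bigl(0,\ell(\eta)w_2\bigr)=\ell(\eta)^p\,b .
\]
Claim~\ref{Claim:cone} applies with $\cC=\{|\eta|\le2|b|\,\ell(\eta)\}$.
It gives an open set of destabilizing gains. This set contains smooth gains, and hence gains of actual laws.

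It remains to construct a successful law. Let $\Pi$ be as in Appendix~\ref{App:gains}; its properties use only $R=\Id$.
Since $\Pi Z^\circ=\Id$, the equation $\Pi(\tau)(z-z_c(\tau))=0$ defines a smooth function $c(\tau,z)$ on a tube, with $c(\tau,0)=0$ and $\partial_zc(\tau,0)=\Pi(\tau)$. Put
\[
 U(\tau,z)=u^*(\tau)+K_0(\tau)z+w_{c(\tau,z)}(\tau).
\]
Its gain $K_0+W^\circ\Pi$ belongs to $\cK$ by \eqref{sameS}.
Every $z_c$ is a periodic closed-loop solution, and the $\eta$-components of $z_c(0)$ fill a neighborhood of $0$.
Thus $\beta_U\equiv0$, and the points $z_c(0)$ are the only small fixed points of $Q$. Lemma~\ref{Lem:reduction} completes the proof.
\end{proof}

\begin{proof}[Proof of Corollary~\ref{Cor:mech}]
The maps $(q,\dot q,u)\mapsto(q,e^c\dot q,e^{2c}u)$ take motions of \eqref{mech} to motions, up to a rescaling of time. They preserve both the phase and the path.
Differentiation at $c=0$ gives a periodic forced solution of \eqref{TL} that starts at the speed variation, outside $E_c$.
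Hence $M$ acts as the identity on the one-dimensional space $\R^n/E_c$.
It follows that $E=E_c$, $k=1$, and (SY) holds.
Now apply statement 3 of Theorem~\ref{Thm:plain} and the equivalence of (a) and (e).
\end{proof}

\section{Proofs of Corollaries~\ref{Cor:Dubins} and~\ref{Cor:car}}

In both proofs $\tau=s/v^*$, where $s$ is the arc length of the local projection of $(x,y)$ onto the path.
Let $\varkappa(s)$ be the curvature of the path, $\xi_1$ the offset to its left, and $\xi_2$ the heading error. Feasible motions satisfy
\begin{equation}\label{Frenet}
 \dot s=\frac{v\cos\xi_2}{1-\varkappa\xi_1},\qquad\dot\xi_1=v\sin\xi_2,\qquad
 \dot\xi_2=\dot\theta-\varkappa\dot s .
\end{equation}

\begin{proof}[Proof of Corollary~\ref{Cor:Dubins}]
For every input, direct differentiation along \eqref{Dubins} gives
\begin{equation}\label{vv}
 \dot v_\bot=0,\qquad\dot v=v_\bot\dot\theta .
\end{equation}
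Thus $\de v=\de v_\bot=0$ on $E$.
Put $\xi_3=\dot\theta/v-\varkappa(s)$. On the subspace $\de v=\de v_\bot=0$, the linearization is
\[
 \de\xi_1'=v^*\de\xi_2,\qquad
 \de\xi_2'=v^*(\de\xi_3-\varkappa^2\de\xi_1),\qquad
 \de\xi_3'=\frac{\de u}{Jv^*}+(\text{terms linear in }\de\xi).
\]
This chain is controllable, because any smooth function $\de\xi_1(\tau)$ determines a solution and an input.
Hence $E=E_c$ is this three-dimensional subspace, both in the full model and on the invariant manifold $v_\bot=0$. In particular, (PL) has the same meaning in the two settings.

On $v_\bot=0$ we have $k=1$, and (e) holds with $I=v$. The smooth case of Theorem~\ref{Thm:main} gives statement 1.

In the full model $k=2$. If the turning number is zero, then $\theta$ has a single-valued real branch on the tube.
By \eqref{vv}, condition (e) holds with $I=(v_\bot,\ v-v_\bot\theta)$. This gives statement 2.

For statement 3, choose a tube in which $\dot\tau\ge1/2$, $|\xi_2|<1$ and $|v-v^*|<1$. These conditions do not involve the input.
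If the turning number is not zero, the lifted angle $\theta(t)$ is unbounded along any solution that remains in this tube.
By \eqref{vv}, $v(t)-v(0)=v_\bot(\theta(t)-\theta(0))$. This forces $v_\bot=0$.
\end{proof}

\begin{proof}[Proof of Corollary~\ref{Cor:car}]
Put $\chi(\phi)=\sqrt{m+J\kappa^2}$ and $a=\ddot\phi$.
Substituting $\dot\theta=\kappa v$ into \eqref{car} gives $\frac{d}{dt}(\chi v)=-J_f\kappa a/\chi$.
The torque $u$ is affine in $a$, with coefficient $J_f(1-J_f\kappa^2/\chi^2)>0$.
We may therefore use $a$ as the input. This change takes laws to laws and acts on gains by a homeomorphism.

Since $\frac{d}{d\phi}(\kappa/\chi)=m\kappa_\phi/\chi^3$, where $\kappa_\phi=d\kappa/d\phi>0$, we obtain the momentum equation
\begin{equation}\label{momentum}
 \dot{\mathcal I}=\frac{mJ_f\kappa_\phi}{\chi^3}\,\dot\phi^2,\qquad
 \mathcal I\triangleq\chi v+\frac{J_f\kappa}{\chi}\,\dot\phi ;
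\end{equation}
compare \cite{KT}. Take $\xi_3=\phi-\phi^*$, $\xi_4=\dot\phi$ and $\eta=\mathcal I-\mathcal I^*$.
By \eqref{Frenet} and \eqref{momentum}, the transverse linearization is
\[
 \de\xi_1'=v^*\de\xi_2,\quad
 \de\xi_2'=v^*\bigl(\kappa_\phi(\phi^*)\de\xi_3-r_c^{-2}\de\xi_1\bigr),\quad
 \de\xi_3'=\de\xi_4,\quad\de\xi_4'=\de a,\quad\de\eta'=0 .
\]
Its $\xi$-part is controllable. Hence $E=E_c$, $k=1$ and $R=1$.

By \eqref{momentum}, $\eta'=c_0\xi_4^2+O(|z|^3)$ with $c_0>0$.
The quadratic term of $\Delta(\eta,w)$ is therefore $c_0\int_0^T\de\xi_4^2\,d\tau$, taken along the periodic solution of the linearization with data $(\eta,w)$.
To see that this term is not zero, take any constant gain $K_\xi$ stabilizing the $\xi$-part and any $\gamma\ne0$, and put
\begin{equation}\label{badlaw}
 a=K_\xi\,\xi+\gamma\,\eta\cos(2\omega^*\tau),\qquad\omega^*=v^*/r_c .
\end{equation}
This law satisfies (PL). Suppose that $\de\xi_4\equiv0$ along its solution $Z_K$.
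Then $\de a\equiv0$, $\de\xi_3$ is constant, and $\de\xi_1$, $\de\xi_2$ contain only the frequencies $0$ and $\omega^*$.
This contradicts \eqref{badlaw}, since $\de\eta=1$.

Thus $p=2$, and $c_K>0$ exactly when $\de\xi_3$ is not constant along $Z_K$.
Statement 2 of Theorem~\ref{Thm:plain} gives the instability and the density of these gains.
Finally, rescaling the speed multiplies $\mathcal I^*\ne0$ by $e^c$, so the speed variation lies outside $E$.
Hence (SY) holds as in Corollary~\ref{Cor:mech}, and statement 3 of Theorem~\ref{Thm:plain} provides a smooth law satisfying (PL) and (ES).
\end{proof}

\end{document}
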